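# Perfect Memory, Wrong Objective: Actor-Critic on Observation Histories Solves an $H_\infty$ Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A common remedy for partial observability is to show the agent its past observations. In linear-quadratic-Gaussian (LQG) control the remedy looks complete. With the whole history, the actor can express every stable linear controller and the critic predicts future cost without bias. We determine what such an agent learns.

For linear plants of any dimension, every stable rest point of one-step actor-critic solves an $H_\infty$ problem. It minimizes a worst-case gain over frequencies, although the agent is trained on average cost. For scalar plants we prove the exact converse: the $H_\infty$ controller is an exponentially stable rest point of the natural gradient precisely when a positive-real condition holds. Long finite frame stacks then inherit it. Its cost can exceed that of a memoryless policy by any factor, however small the exploration noise.

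The cause is that the agent remembers what it saw but not what it did. As an application, we show that no stack length removes the one-step, fast-sampling failure found by Gözel (2026), in the average-cost version of that model.

## 1 Introduction

Gözel (2026) separates two losses caused by partial observability. The *policy-class gap* is the excess cost of the best policy the agent can represent. The *learning gap* is the further cost of the policy at which learning stops. For a memoryless agent on one two-dimensional plant, that paper computes both and finds the second much larger. It also reports that stacking 32 observations does not help, and interprets this as the network failing to use its memory.

This raises a general question. If an agent remembers every observation and uses that memory perfectly, does the learning gap close? If it does not, what is the agent optimizing? We answer both questions for LQG control.

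**Where the error enters.** An exploratory action changes the next observation. A critic that sees only observations registers the change as a surprise, and forecasts the sequel that surprises usually have. Most surprises come from the disturbance, so the actor is charged for the sequel of a disturbance rather than for the sequel of its own action. The forecasts are correct on average, and no Bellman error reveals the mistake.

The actor stops when the response it is charged for has equal power at all frequencies. Such flatness is one of the two classical marks of $H_\infty$ optimality. The other is a condition on a winding number. We show that stability of the learning dynamics supplies it.

**Contributions.**

- *The update in closed form* (§3), for every plant and every bootstrap horizon.
- *The objective it serves* (§4). Stable rest points are $H_\infty$-optimal. With $k$-step returns, the norm acquires a frequency weight of order less than $k$.
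- *When that point is stable* (§4). We give a necessary and sufficient condition for single-input plants. For scalar plants we carry the result to long finite stacks.
- *Its price* (§5). For every $k$, the learning gap at the unique stable rest point can be arbitrarily large.
- *A bound for all stack lengths* (§6). At fast sampling, the one-step learner cannot rest at any policy appreciably cheaper than cancelling the disturbance outright.

All results concern expected updates and average cost. We do not assert that a stable rest point always exists. Section 7 gives the scope in full.

## 2 Setting: an agent that remembers its observations

**Notation.** Let $w$ be the one-step delay. Let $\mathcal W$ be the space of series $f=\sum_{j\in\mathbb Z}f_jw^j$ with real matrix coefficients and norm $\sum_j|f_j|<\infty$. Its causal part $\mathcal W_+$ has $f_j=0$ for $j<0$.

We regard $f$ as a function on the unit circle, with mean $\langle f\rangle=f_0$ and adjoint $f^*(w)=f(1/w)^\top$. The projections $[f]_+$ and $[f]_{>0}$ keep the powers $j\ge0$ and $j>0$. Four classical facts, (F1) to (F4), are stated in Appendix D.

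### 2.1 Environment

The observation $y_t\in\mathbb R^p$ and action $u_t\in\mathbb R^n$ satisfy

$$Ay=Bu+e,\qquad A,B\in\mathcal W_+,\quad A(0)=I,\quad B=bw+O(w^2). \tag{1}$$

The disturbance $e$ is centred, stationary and Gaussian, with positive definite spectral density $\Phi_e\in\mathcal W$. This is the input-output form of an LQG plant. The plant may be unstable, and its hidden state may have any dimension.

The stage cost is $\ell_t=y_t^\top Qy_t+u_t^\top Ru_t$ with $Q,R\succ0$. We put $\Pi=\operatorname{diag}(Q,R)$, and write $q,r$ in the scalar case.

### 2.2 Learning algorithm

The policy is $u=-Ky+\eta$, with $K\in\mathcal W_+$ and independent exploration noise $\eta_t\sim\mathcal N(0,s_eI)$. We call $K$ *admissible* if $A+BK$ is invertible in $\mathcal W_+$. The admissible set is open, and it contains the LQG controller whenever that controller is stable. Expectations are taken in the stationary loop.

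By (F1) we can factor

$$\Phi_e+s_eBB^*=C\Sigma C^*,\qquad C^{\pm1}\in\mathcal W_+,\quad C(0)=I.$$

Then $\varepsilon=C^{-1}(e+B\eta)$ is white with covariance $\Sigma$. With $\xi=(y,-Ky)$,

$$y=H\varepsilon,\quad H=(A+BK)^{-1}C,\qquad \xi=\Xi\varepsilon,\quad \Xi=\begin{pmatrix}H\\-KH\end{pmatrix}. \tag{2}$$

Since $H$ is causally invertible, the pasts of $y$ and $\varepsilon$ generate the same $\sigma$-field $\mathcal F_t$. The spectral density of $y$ is $\Phi_y=H\Sigma H^*$. Omitting the constant $s_e\operatorname{tr}R$, the average cost is $J=\mathbb E\,\xi_t^\top\Pi\xi_t$.

With *unlimited memory*, the critic is the exact relative value

$$V_t=\sum_{j\ge0}\big(\mathbb E[\ell_{t+j}\mid\mathcal F_t]-\mathbb E\ell\big).$$

Its temporal-difference (TD) error is $\delta_t=\ell_t-\mathbb E\ell+V_{t+1}-V_t$. Formally, we truncate the sum and take the $L^2$ limit of $\delta_t$, which always exists (Appendix A).

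The actor uses the advantage estimate $\sum_{j\ge0}\lambda_j\delta_{t+j}$, with summable weights and $\lambda_0=1$. The choice $\lambda_j=\mathbf 1_{j<k}$ gives $k$-step returns. The choice $\lambda_j=\lambda^j$ gives GAE($\lambda$) (Schulman et al., 2016).

With an *$m$-frame stack* $s_t=(y_t,\dots,y_{t-m+1})$, the filter $K$ has degree less than $m$. The critic is the TD(0) fixed point over polynomials in $s_t$ of degree at most two, and the actor uses $\delta_t$. The case $m=1$ is the average-cost form of Gözel's learner.

In both cases we will find a filter $\Delta=\Delta(K)$ such that

$$\mathbb E\Big[\eta_t\sum_j\lambda_j\delta_{t+j}\,\Big|\,\text{memory at time }t\Big]=2s_e(\Delta y)_t. \tag{3}$$

The score of $K_i$ is $-\eta_ty_{t-i}^\top/s_e$, and the Fisher operator is $X\mapsto[X\Phi_y]_+/s_e$. Up to a constant factor, the expected updates are therefore

$$\dot K=[\Delta\Phi_y]_+\quad\text{(plain gradient)},\qquad \dot K=\Delta\quad\text{(natural gradient)}. \tag{4}$$

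For a finite stack, the projection also drops powers $j\ge m$. Since $\Phi_y\succ0$, both flows rest exactly where $\Delta=0$.

*Stable* means Lyapunov stable in the norm of $\mathcal W_+$. *Exponentially stable* means that the linearization has its spectrum in the open left half-plane. By (F2), this implies local exponential convergence.

### 2.3 The comparison class

Every stabilizing linear controller, stable or not, produces a response $\Xi'=(H';-Z')$ in $\mathcal W_+$ with $AH'+BZ'=C$. We call any such $\Xi'$ *achievable*. Put

$$N=C^{-1}B=bw+O(w^2),\qquad \iota=\begin{pmatrix}0\\I\end{pmatrix},\qquad U=\Xi N+\iota .$$

The filter $U$ is the true response of $(y,u)$ to exploration noise.

If $f=Z'-KH'$, then $(A+BK)H'=C-Bf$, so

$$\Xi'=\Xi-Uf. \tag{5}$$

Conversely, every $f\in\mathcal W_+$ gives an achievable response. This is the Youla parametrization centred at $K$. Expanding the quadratic $J$ along (5) shows that $K$ minimizes $J$ over achievable responses exactly when

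$$[U^*\Pi\Xi]_+=0. \tag{6}$$

## 3 The exact critic and what it tells the actor

Define the *perceived response* by

$$\hat N=\sum_{j\ge0}\lambda_jN_{j+1}w^{j+1},\qquad \hat U=\Xi\hat N+\iota .$$

For one-step learning, $\hat N=bw$.

**Lemma 1 (Expected update).** *With unlimited memory, (3) holds with*

$$\Delta=[\hat U^*\Pi\Xi]_+H^{-1}. \tag{7}$$

*If the exact critic also conditions on all past actions, then (7) holds with $U$ in place of $\hat U$, for every choice of weights.*

Comparing (7) with (6) isolates the error. A critic that remembers actions leads to rest exactly at the optimum. A critic that forgets them replaces $U$ by $\hat U$. The exploration variance enters (7) only through $C$, so the error is not proportional to the amount of exploration.

Finite stacks obey the same formula. Let $(a_my)_t$, with $a_m(0)=I$, be the error in predicting $y_t$ from its previous $m$ values. Put $H_m=a_m^{-1}$.

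**Lemma 2 (Finite stacks).** *For the $m$-frame learner, (7) holds with $\hat N=bw$ and with $H_m$ replacing $H$ throughout, including in $\Xi$ and $\hat U$.*

Two $n\times n$ functions on the circle govern the rest of the paper:

$$\Gamma=\hat U^*\Pi\hat U,\qquad \Lambda=\hat U^*\Pi U .$$

The first is the power spectrum of the perceived response. The second measures its alignment with the true response. We have $\Gamma\succ0$, because $(K,\ I)\hat U=I$. The same identity holds for $U$.

**Proposition 1 (Flatness).** *At a rest point with $k$-step returns, $\Gamma$ is a trigonometric polynomial of degree less than $k$. In particular, it is constant for $k=1$. If $k=1$ and $b$ is square and invertible, constancy of $\Gamma$ is also sufficient for rest. The statements for $k=1$ hold for every finite stack, with $H_m$ in place of $H$.*

## 4 Stable rest points: an $H_\infty$ law

Flatness alone need not determine a controller. Stability selects among the flat ones. For an achievable $\Xi'$, write $\hat U'=\Xi'\hat N+\iota$ and $\Gamma'=\hat U'^*\Pi\hat U'$.

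**Theorem 1 (Stable rest points are $H_\infty$-optimal).** *Take any plant (1), unlimited memory, any summable weights, and either flow in (4). Let $K$ be a stable rest point. Then no achievable response satisfies $\Gamma'\prec\Gamma$ on the whole circle. Equivalently, $K$ minimizes*

$$\big\|\Pi^{1/2}\hat U'\,\Gamma^{-1/2}\big\|_\infty$$

*over all achievable responses. For one-step learning the weight $\Gamma$ is a constant matrix. For one-step learning with a single input, $K$ solves*

$$\min_{\Xi'\ \mathrm{achievable}}\ \big\|\Pi^{1/2}(\Xi'bw+\iota)\big\|_\infty . \tag{8}$$

Problem (8) is specified by the plant, noise and costs alone. It minimizes the worst-case energy gain from $v$ to $(Q^{1/2}y,\,R^{1/2}(u+v))$ in the system $Ay=Bu+wCbv$. The learner thus behaves as if an adversary chose the innovations in the direction $b$.

The proof in Appendix A has two parts. A controller that lowers $\Gamma$ at every frequency forces $\det\Lambda$ to wind negatively around zero, and this forces $\Lambda$ to have a negative eigenvalue at some frequency. A perturbation of $K$ at that frequency, placed at long lags, is then amplified by learning.

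For one input, stability can be decided exactly.

**Theorem 2 (Stability criterion and converse).** *Consider one-step natural actor-critic with unlimited memory and $n=1$.*

*(a) A rest point is exponentially stable if and only if $\operatorname{Re}\Lambda>0$ on the circle. In that case there is no other stable rest point.*

*(b) If also $p=1$ and $b\ne0$, an admissible $K$ is an exponentially stable rest point if and only if it solves (8) and satisfies $\operatorname{Re}\Lambda>0$.*

The condition says that the perceived and true responses make an acute angle at every frequency. Agents with long finite memory have a stable rest point at nearly the same place.

**Theorem 3 (Long stacks).** *Let $p=n=1$ and $b\ne0$. Suppose that an admissible $K_*$ solves (8) and satisfies $\operatorname{Re}\Lambda>0$. For all sufficiently large $m$, the $m$-frame natural actor-critic has an exponentially stable rest point $K_m$, and $K_m\to K_*$ in $\mathcal W_+$.*

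## 5 The cost at the rest point

### 5.1 A closed form

Take $A=1$ and $B=w$, so that the agent must offset a predictable disturbance one step ahead. Put $\tau=r/(q+r)$ and $\psi=H-\tau(C-1)$, so that $\psi(0)=1$. Since $H+wKH=C$, completing the square gives

$$\Gamma=(q+r)\big(|\psi|^2+\tau(1-\tau)|C-1|^2\big),$$

$$J=\Sigma\,(\langle\Gamma\rangle-r),\qquad \Lambda=(q+r)\,\psi^*H/C .$$

The optimal policy has $\psi=1$. The learner instead makes $\Gamma$ flat, which is achieved by

$$\psi=\exp\big[\log\big(a-\tau(1-\tau)|C-1|^2\big)\big]_{>0},$$

where $a$ is chosen so that the logarithm has mean zero.

For $C$ near $1$ in $\mathcal W_+$, this $\psi$ exists and is near $1$. Both policies are then admissible, and $\operatorname{Re}\Lambda>0$. By Theorem 2, the formula gives the unique stable rest point. The policy-class gap is zero. The learning gap is $\Sigma(q+r)\langle|\psi-1|^2\rangle$, which is positive unless $|C-1|$ is constant.

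### 5.2 No fixed lookahead bounds the gap

Fix $k\ge1$, and put $d=k+1$ and $\theta=1/(2d)$. For $0<\epsilon<1$, take

$$A=1-w-\theta w^d,\qquad B=\epsilon w+\theta w^d,\qquad q=\frac1{1-\epsilon},\qquad r=1 .$$

Choose any $s_e\in(0,\tfrac14]$ and set $\Phi_e=1-s_e|B|^2$, so that $C=\Sigma=1$.

**Proposition 2 (Unbounded learning gap).** *For this plant, $K=1$ is the unique stable rest point of $k$-step natural actor-critic with unlimited memory, and it is exponentially stable. It is also a rest point for every finite stack. Its cost is $1/(\epsilon(1-\epsilon))$. The cost of the memoryless policy $K=2$ stays bounded as $\epsilon\to0$.*

At this rest point the observation is exactly a first-order Markov process. A test for missing memory that uses only the observations would find nothing wrong.

## 6 Can a longer stack prevent disturbance cancellation?

Flatness also constrains every rest point, stable or not, by an inequality that does not involve the stack length. Write $|y|_Q^2=y^\top Qy$.

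**Theorem 4 (A bound for every stack length).** *Let $b$ be square and invertible. At every rest point of the one-step learner, for every $1\le m\le\infty$,*

$$\big(\mathbb E|y_t|_Q^2\big)^3\le\frac34\,\mathbb E|y_{t+1}-y_t|_Q^2\;\Big(J+\mathbb E\,|b^{-1}(y_{t+1}-y_t)|_R^2\Big)^2 . \tag{9}$$

When a differentiable observation is sampled with period $h$, its increments are of order $h$. If $b^{-1}=O(1/h)$ and the cost stays bounded, (9) forces the observation towards zero, whatever the price of control.

We apply this to Gözel's plant,

$$\mathrm dv=(z+u)\,\mathrm dt,\qquad \mathrm dz=(-\gamma z-cv)\,\mathrm dt+\sqrt{2\Theta\gamma c}\;\mathrm dW. \tag{10}$$

Here $\gamma,c,\Theta>0$, the observation is $v$ sampled with period $h$, and $u$ is held between samples. The *deployed cost* is the cost with exploration switched off.

**Corollary 1.** *Fix the parameters of (10), together with $q,r,s_e$, a bound $\bar J<\infty$, a margin $\alpha>0$ and $\lambda\in[0,1)$. There is $h_0>0$ such that, for $h<h_0$, no policy with $J\le\bar J$ and deployed cost at most $r\Theta c-\alpha$ is a rest point of*

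*(a) the one-step learner with any stack length $1\le m\le\infty$, or*

*(b) the GAE($\lambda$) learner with unlimited memory.*

The level $r\Theta c$ is the cancellation cost that Gözel derives for a memoryless agent. At that paper's default instance it is $0.300$, against a reported LQG optimum of $0.1989$. Applying no control costs $q\Theta$, which can be smaller than $r\Theta c$ by any factor.

The threshold $h_0$ does not depend on $m$. The failure therefore persists when the stack covers arbitrarily many correlation times and is used perfectly.

## 7 Limitations

We analyse expected updates with an equilibrated critic, linear policies and Gaussian noise. We prove no convergence result for stochastic iterates, and no global convergence result for the flows.

With several inputs or longer lookahead, the weight in Theorem 1 depends on the rest point. Theorem 3 produces stable rest points for long stacks, but does not exclude others.

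Gözel's experiments use discounting, neural networks, and a finite stack with $\lambda>0$. Our results do not cover that combination. They do suggest a test: repeat the runs with past actions included in the critic's input.

## 8 Related work

The closest work is Gözel (2026). From it we take the two gaps, the plant (10), the cancellation cost, and the idea that stationarity constrains a critic of a smooth observation. Its closed forms concern one frame.

Singh et al. (1994) identified the aliased TD fixed point with the value of a fitted Markov chain, and Lemma 2 uses this identification. Toro Icarte et al. (2020) give finite examples in which bootstrapping fails although memory can express an optimal policy. The finite-window guarantees of Kara and Yüksel (2023) and Cayci et al. (2024) use windows that contain actions. Proposition 2 shows that, in LQG control, a longer window cannot make up for omitting them. Privileged state is another way to remove bias (Baisero and Amato, 2022; Louette et al., 2026).

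It is well known that an information state must in general include actions. Observation-only memories are nevertheless widely used (Mnih et al., 2015; Hausknecht and Stone, 2015), and action inputs have been studied empirically (Zhu et al., 2017; Schlegel et al., 2026). We know of no earlier identification of the objective that an observation-only learner optimizes.

Several ingredients come from control theory. For $k=1$, Proposition 1 is Kalman's (1964) return-difference identity for the model implied by the critic. Flatness and winding numbers as tests of $H_\infty$ optimality go back to Kwakernaak (1985) and Helton (1985). Steps 3 and 4 of our proof of Theorem 2 follow that tradition. What is new is that the learning dynamics enforce both tests.

Theorem 2 also has a relative in adaptive control. In the scalar case with $r=0$, flatness formally gives $H=1$, which is minimum-variance control. The stability condition becomes $\operatorname{Re}\,(bB/(wC))>0$. These parallel the self-tuning property of Åström and Wittenmark (1973) and the positive-real condition of Ljung (1977). Self-tuning is known to fail for general quadratic costs (Lin et al., 1985; van Schuppen, 1994).

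## 9 Conclusion

Unlimited memory of observations can close the policy-class gap and make the critic exact while leaving the learning gap unbounded. The bias that remains has a precise form: it turns LQG control into an $H_\infty$ problem. Longer lookahead changes the perceived response and the frequency weight of that problem. Giving the exact critic its past actions restores the LQG objective at every horizon.

## References

- Åström, K. J. and Wittenmark, B. (1973). On self tuning regulators. *Automatica* 9.
- Baisero, A. and Amato, C. (2022). Unbiased asymmetric reinforcement learning under partial observability. *AAMAS*.
- Baxter, G. (1963). A norm inequality for a "finite-section" Wiener-Hopf equation. *Illinois J. Math.* 7.
- Cayci, S., He, N. and Srikant, R. (2024). Finite-time analysis of natural actor-critic for POMDPs. *SIAM J. Math. Data Sci.* 6.
- Daleckii, Ju. L. and Krein, M. G. (1974). *Stability of Solutions of Differential Equations in Banach Space*. AMS.
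- Gohberg, I. and Feldman, I. (1974). *Convolution Equations and Projection Methods for Their Solution*. AMS.
- Gohberg, I. and Krein, M. G. (1958). Systems of integral equations on a half line with kernels depending on the difference of arguments. *Uspekhi Mat. Nauk* 13.
- Gözel, I. (2026). Learning suffers more than the policy class under partial observability: a closed-form analysis. arXiv:2608.07228.
- Hausknecht, M. and Stone, P. (2015). Deep recurrent Q-learning for partially observable MDPs. *AAAI Fall Symposium*.
- Helton, J. W. (1985). Worst case analysis in the frequency domain: the $H^\infty$ approach to control. *IEEE Trans. Automat. Control* 30.
- Henry, D. (1981). *Geometric Theory of Semilinear Parabolic Equations*. Springer.
- Kalman, R. E. (1964). When is a linear control system optimal? *J. Basic Eng.* 86.
- Kara, A. D. and Yüksel, S. (2023). Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability. *Math. Oper. Res.* 48.
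- Kwakernaak, H. (1985). Minimax frequency domain performance and robustness optimization of linear feedback systems. *IEEE Trans. Automat. Control* 30.
- Lin, W., Kumar, P. R. and Seidman, T. I. (1985). Will the self-tuning approach work for general cost criteria? *Systems Control Lett.* 6.
- Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automat. Control* 22.
- Louette, A. et al. (2026). Memory-state critic for asymmetric actor-critic with application to vision-based pursuit-evasion. arXiv:2610.03830.
- Mnih, V. et al. (2015). Human-level control through deep reinforcement learning. *Nature* 518.
- Schlegel, M., Tkachuk, V., White, A. and White, M. (2026). Investigating action encodings in recurrent neural networks in reinforcement learning. arXiv:2605.16318.
- Schulman, J. et al. (2016). High-dimensional continuous control using generalized advantage estimation. *ICLR*.
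- Singh, S., Jaakkola, T. and Jordan, M. (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.
- Toro Icarte, R. et al. (2020). The act of remembering: a study in partially observable reinforcement learning. arXiv:2010.01753.
- van Schuppen, J. H. (1994). Tuning of Gaussian stochastic control systems. *IEEE Trans. Automat. Control* 39.
- Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* 50.
- Zhu, P. et al. (2017). On improving deep reinforcement learning for POMDPs. arXiv:1704.07978.

## Appendix A. Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and

$$\hat\xi_{t+l|t}=\mathbb E_t\xi_{t+l}=\sum_{i\ge0}\Xi_{l+i}\varepsilon_{t-i}.$$

Each $\eta_s$ is independent of $\mathcal F_s$. Hence $\mathbb E_t\ell_{t+l}$ equals $|\hat\xi_{t+l|t}|_\Pi^2$ plus a constant.

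If the critic is truncated after $T$ terms, its TD error is

$$(\ell_t-\mathbb E_t\ell_t)+\sum_{l=1}^{T-1}(\mathbb E_{t+1}-\mathbb E_t)\ell_{t+l}+(\mathbb E_{t+1}\ell_{t+T}-\mathbb E\ell).$$

The $l$-th summand has $L^2$ norm $O(|\Xi_{l-1}|)$, and the last term tends to zero. The limit therefore exists, and it is

$$\delta_t=-2\eta_t^\top R(Ky)_t+2\varepsilon_{t+1}^\top\sum_{i\ge0}\Xi_i^\top\Pi\,\hat\xi_{t+1+i|t}+|\eta_t|_R^2+\sum_{i\ge0}|\Xi_i\varepsilon_{t+1}|_\Pi^2-\text{const}. \tag{11}$$

For scalars $X,Y$ jointly Gaussian with the loop,

$$\mathbb E_t[\eta_tXY]=\operatorname{Cov}(\eta_t,X)\,\mathbb E_tY+\operatorname{Cov}(\eta_t,Y)\,\mathbb E_tX .$$

Apply this to $\delta_{t+j}$ for $j\ge0$. Both $\eta_{t+j}$ and $\varepsilon_{t+j+1}$ have conditional mean zero, and $\operatorname{Cov}(\eta_t,\varepsilon_{t+j+1})=s_eN_{j+1}^\top$. Thus

$$\frac{\mathbb E_t[\eta_t\delta_{t+j}]}{2s_e}=-\mathbf 1_{j=0}\,R(Ky)_t+\sum_{i\ge0}(\Xi_iN_{j+1})^\top\Pi\,\hat\xi_{t+j+1+i|t}.$$

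Summing with weights $\lambda_j$ gives

$$\sum_{l\ge0}\hat U_l^\top\Pi\hat\xi_{t+l|t}=([\hat U^*\Pi\Xi]_+\varepsilon)_t.$$

This is (7), since $\varepsilon=H^{-1}y$.

Now let the critic condition on $\mathcal G_t=\sigma(y_{\le t},\eta_{<t})$. Its TD error is

$$\delta_t=\sum_{l\ge0}\big(\mathbb E[\ell_{t+l}\mid\mathcal G_{t+1}]-\mathbb E[\ell_{t+l}\mid\mathcal G_t]\big).$$

The noise $\eta_t$ is independent of $\mathcal G_t$ and measurable for $\mathcal G_{t+1}$. The terms $j\ge1$ in (3) therefore vanish. The remaining term is

$$\sum_{l\ge0}\mathbb E_t[\eta_t\ell_{t+l}]=2s_e\sum_{l\ge0}U_l^\top\Pi\hat\xi_{t+l|t}. \qquad\blacksquare$$

### A.2 Proof of Lemma 2

By Gaussianity, $\mathbb E[\delta_t\mid s_t]$ is a polynomial of degree at most two. At the TD fixed point it is orthogonal to all such polynomials, so it vanishes. This is the Poisson equation for the Markov chain whose transition law is that of $s_{t+1}$ given $s_t$.

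That chain is the autoregression with filter $H_m$, which is stable by (F4). Its Poisson equation has a unique quadratic solution up to a constant, namely its relative value function. Hence $\delta_t$ is given by (11), with the forecasts of the autoregression and with $\varepsilon_{t+1}$ replaced by $(a_my)_{t+1}$.

The pair $(\eta_t,(a_my)_{t+1})$ is independent of $s_t$ and has cross-covariance $s_eb^\top$. The calculation for $j=0$ in A.1 now applies, conditioning on $s_t$. $\blacksquare$

### A.3 Proof of Proposition 1

Put $\Psi=\hat U^*\Pi\Xi$. Then $\Gamma=\Psi\hat N+\hat U^*\Pi\iota$, and the last term has no positive powers.

At rest, $\Psi$ has only negative powers. Since $\hat N$ has degree at most $k$, the function $\Gamma$ has no power above $k-1$. As $\Gamma=\Gamma^*$, it has none below $1-k$.

For $k=1$ we have $[\Gamma]_{>0}=[\Psi]_+bw$, which gives the converse. Lemma 2 covers finite stacks. $\blacksquare$

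### A.4 Proof of Theorem 1

**Step 1: the linearization.** Both vector fields are real analytic on the admissible set. By (5), a perturbation $X$ of $K$ changes $\Xi$ by $-Uf$ to first order, where $f=XH$. At a rest point, (7) therefore gives

$$D\Delta[X]=(\mathcal Lf)H^{-1},\qquad \mathcal Lf=-\big[\Lambda f+(f\hat N)^*U^*\Pi\Xi\big]_+ . \tag{12}$$

We complexify by allowing complex coefficients, keeping $f\mapsto f^*$ complex linear.

**Step 2: perturbations at long lags.** Let $X=w^TP$, with $P$ a fixed polynomial. As $T\to\infty$, the projection retains all but $o(1)$ of the first term in (12), and only $o(1)$ of the second. The linearized fields send $X$ to

$$-w^T\Lambda P+o(1)\quad\text{(natural)},\qquad -w^T\Lambda P\Phi_y+o(1)\quad\text{(plain)}.$$

Suppose $\Lambda(w_0)x=\beta x$, with $x\ne0$ and $|w_0|=1$. Choose a nonzero row vector $z$ with $z\Phi_y(w_0)=\phi z$ and $\phi>0$. Take

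$$P=xz\,\pi_M,\qquad \pi_M=\frac1M\sum_{j=0}^{M-1}(w/w_0)^j .$$

In the norm of $\mathcal W$, we have $\|\pi_M\|=1$ and $\|(w^i-w_0^i)\pi_M\|\le2\min(1,|i|/M)$. By dominated convergence, $\|(F-F(w_0))\pi_M\|\to0$ for every $F\in\mathcal W$.

Let $T\to\infty$ and then $M\to\infty$. It follows that $-\beta$ is an approximate eigenvalue of the natural linearization, and $-\beta\phi$ is one of the plain linearization.

**Step 3: the winding number.** Suppose an achievable response has $\Gamma'\prec\Gamma$ on the circle. Write it as in (5), and put $g=f\hat N$. Then $\hat U'=\hat U-Ug$, so

$$\Gamma'=\Gamma-\Lambda g-(\Lambda g)^*+g^*U^*\Pi Ug . \tag{13}$$

Consequently $\Lambda g$ has positive definite Hermitian part everywhere. The straight path from $\Lambda g$ to $I$ stays invertible, so $\det\Lambda\cdot\det g$ never vanishes on the circle and has winding number zero.

The function $\det g$ is analytic in the disc, continuous on its closure, and zero at the origin. Its winding number is therefore positive. Hence that of $\det\Lambda$ is negative.

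For large real $\mu$, the winding number of $\det(\Lambda+\mu I)$ is zero. There must then be $\mu>0$ and $|w_0|=1$ with $\det(\Lambda(w_0)+\mu I)=0$. By Step 2, each linearization has a positive spectral point. By (F2), $K$ is unstable, a contradiction.

The weighted norm in the theorem equals $1$ at $K$. It is below $1$ exactly when $\Gamma'\prec\Gamma$ everywhere. Proposition 1 gives the one-step statements. $\blacksquare$

### A.5 Proof of Theorem 2

Step 2 of A.4 shows that exponential stability requires $\operatorname{Re}\Lambda>0$. From now on, let $K$ be admissible with $\operatorname{Re}\Lambda>0$.

**Step 1: two factorizations.** Write $T(a)f=[af]_+$. If a scalar $a$ has positive real part on the circle, then $\log a$ has summable coefficients by (F1). Splitting the logarithm gives $a=a_-a_+$, with invertible anticausal and causal factors. Hence $T(a)=T(a_-)T(a_+)$ is invertible.

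Next split $\log\Lambda=l_-+l_0+l_+$ into negative, zero and positive powers. Then

$$\Lambda=\rho\chi,\qquad \rho=e^{l_-+l_0+l_-^*}>0,\qquad \chi=e^{l_+-l_-^*}.$$

Here $\rho^*=\rho$, $\chi^{\pm1}\in\mathcal W_+$ and $\operatorname{Re}\chi>0$.

**Step 2: stability.** Let $K$ be a rest point and let $\operatorname{Re}\mu\ge0$. The second term of (12) is a compact operator, since it has finite rank when $U^*\Pi\Xi$ is replaced by a trigonometric polynomial. Thus $\mathcal L-\mu$ is a compact perturbation of the invertible operator $-T(\Lambda+\mu)$. It suffices to prove that it is injective.

Suppose $\mathcal Lf=\mu f$, and put $g=fbw$. Multiply (12) by $bw$. Since $\Xi bw=\hat U-\iota$, and $g^*U^*\Pi\iota$ has no positive powers,

$$\mu g=-[\Lambda g+(\Lambda g)^*]_{>0}=-\mathcal P(\chi g),\qquad \mathcal Px:=[\rho(x+x^*)]_{>0}.$$

On real square-summable sequences indexed by $j>0$, the operator $\mathcal P$ is bounded and symmetric. Moreover,

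$$(x,\mathcal Px)=\tfrac12\langle\rho\,(x+x^*)^2\rangle\ge(\min\rho)\|x\|_2^2 .$$

Its complexification is therefore positive definite and invertible. We obtain

$$\mu\,(\mathcal P^{-1}g,g)=-\langle\chi|g|^2\rangle.$$

Taking real parts forces $g=0$. Equation (12) then gives $T(\Lambda+\mu)f=0$, so $f=0$. The spectrum avoids the closed right half-plane.

**Step 3: uniqueness.** Let $K'$ be another stable rest point, with $f$ and $g$ as in (13). Both points solve (8) and have constant spectra, so $\Gamma'=\Gamma$.

Divide (13) by $\rho$ and average. Since $\langle\chi g\rangle=0$, we get $\langle|g|^2U^*\Pi U/\rho\rangle=0$. Hence $g=0$ and $\hat U'=\hat U$. Subtracting the two rest conditions gives $T(\Lambda)f=0$. Thus $f=(K'-K)H'=0$. This proves (a).

**Step 4: a minimizer is flat.** Let $p=1$ and $b\ne0$, and suppose that $K$ solves (8). If $\Gamma$ is not constant, then $a=\langle\Gamma/\rho\rangle/\langle1/\rho\rangle$ is below $\max\Gamma$. In (5), choose

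$$f=\frac{g}{bw},\qquad g=t\,\chi^{-1}\big[(\Gamma-a)/\rho\big]_{>0}.$$

Then (13) gives $\Gamma'=(1-t)\Gamma+ta+O(t^2)$ uniformly. For small $t>0$ this lowers the maximum, a contradiction.

So $\Gamma$ is constant. By Proposition 1 and part (a), $K$ is an exponentially stable rest point. The other direction of (b) follows from Theorem 1 and part (a). $\blacksquare$

## Appendix B. Proof of the long-stack theorem

Rescale the input so that $b=1$. We change variables so that the $m$-frame rest condition becomes the truncation of one fixed equation.

**Step 1: the fitted plant.** For $L\in1+w\mathcal W_+$, let $\mathcal D(K,L)$ denote (7) computed with $H=(L+wK)^{-1}$ and $\hat N=w$. The $m$-frame update is $\mathcal D(K,L_m(K))$, where

$$L_m(K)=a_m-wK,\qquad L_\infty(K)=(A+BK)/C-wK .$$

In these variables $\Gamma=(q+r|L|^2)/|L+wK|^2$. By Proposition 1, $\mathcal D$ vanishes at $K=\kappa(L)$, where

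$$\kappa(L)=\frac{S(L)-L}{w},\qquad S(L)=\exp[\log(q+rLL^*)]_{>0}.$$

The map $\kappa$ is real analytic. By the Fejér-Riesz theorem, it sends polynomials of degree at most $m$ to polynomials of degree less than $m$.

The field $\mathcal D(\cdot,L)$ is the update for the plant $(A,B,C)=(L,w,1)$, for which $U=\hat U$. At its rest point, (12) gives $\partial_K\mathcal D=-\Gamma I$. Differentiating $\mathcal D(\kappa(L),L)=0$ then gives $\partial_L\mathcal D=\Gamma\,D\kappa$. At a rest point of the $m$-frame learner, including $m=\infty$, the linearization is thus

$$\Gamma\,(D\kappa\,DL_m-I). \tag{14}$$

Let $\mathcal Z=\{0\}\cup\{1/\zeta:\operatorname{Re}\zeta\ge1\}$, which is a compact disc. Reversing the order of an operator product preserves its nonzero spectrum. Hence (14) is exponentially stable exactly when $I-z\,DL_m\,D\kappa$ is invertible for every $z\in\mathcal Z$.

**Step 2: the normal equations.** Put $G(L,K)=[\Phi_y(K)(L+wK)]_{>0}$, and let $P_m$ keep the powers $1,\dots,m$. The Yule-Walker equations characterize the polynomial $L_m(K)$ by $P_mG(L_m(K),K)=0$. Also $G(L_\infty(K),K)=0$.

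On $w\mathcal W_+\cong\ell^1$, define

$$\mathcal T_z(L)=\partial_LG+z\,\partial_KG\,D\kappa,\qquad\text{evaluated at }(L,\kappa(L)).$$

By Theorem 2, $K_*$ is an exponentially stable rest point. Put $L_*=L_\infty(K_*)$. Flatness and uniqueness of spectral factors give $\kappa(L_*)=K_*$. Implicit differentiation yields

$$\mathcal T_z(L_*)=T(\Phi_y)\,(I-z\,DL_\infty\,D\kappa),$$

which is invertible for all $z\in\mathcal Z$.

Here $DL_\infty$ is multiplication by $N-w$, and

$$w\,D\kappa[X]=S(L)\left[\frac{r(L^*X+LX^*)}{q+rLL^*}\right]_{>0}-X .$$

The term in $X^*$ is compact. Products of Toeplitz operators with symbols in $\mathcal W$ are Toeplitz up to compact operators, as polynomial approximation shows. Thus $\mathcal T_z(L_*)$ is a scalar Toeplitz operator plus a compact operator.

By (F3), its finite sections are invertible for large $m$, with bounded inverses. This property persists under small perturbations in norm, and $\mathcal Z$ is compact. Hence the inverses of $P_m\mathcal T_z(L)P_m$ are bounded uniformly over $z\in\mathcal Z$, large $m$, and $L$ in a fixed ball about $L_*$.

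**Step 3: existence.** On polynomials of degree at most $m$ with constant term $1$, consider

$$L\mapsto L-(P_m\mathcal T_1(L_*)P_m)^{-1}P_mG(L,\kappa(L)).$$

Within a small ball about $L_*$, independent of $m$, this map has Lipschitz constant at most $1/2$. It moves the truncation of $L_*$ by $o(1)$. It therefore has a fixed point $L^{(m)}$, and $L^{(m)}\to L_*$.

Put $K_m=\kappa(L^{(m)})$. This filter has degree less than $m$ and tends to $K_*$, so it is eventually admissible. The normal equations give $L_m(K_m)=L^{(m)}$. Hence $K_m$ is a rest point.

**Step 4: stability.** Differentiating the finite normal equations gives, on the range of $P_m$,

$$P_m\mathcal T_z(L^{(m)})P_m=P_mT(\Phi_y)P_m\,(I-z\,DL_m\,D\kappa).$$

The left side is invertible for every $z\in\mathcal Z$, so the last factor is too. Step 1 gives exponential stability. $\blacksquare$

## Appendix C. Proofs for Sections 5 and 6

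### C.1 Proof of Proposition 2

Put $\mu=1-\epsilon$. Since $N=B$ and $k<d$, we have $\hat N=\epsilon w$. The $k$-step and one-step vector fields therefore coincide.

At $K=1$ we have $H=1/(1-\mu w)$ and $\hat U=(\epsilon wH;\,(1-w)H)$. Hence

$$\Gamma=\frac{\epsilon^2/\mu+|1-w|^2}{|1-\mu w|^2}=\frac1\mu .$$

By Proposition 1 this is a rest point. The same holds for every stack, because $H_m=H$.

Next, $\hat U^*\Pi\Xi\,\epsilon w=\Gamma-((1-w)H)^*=(\epsilon/\mu)H^*$. Since $U=\hat U+\Xi\theta w^d$,

$$\mu\Lambda=1+\theta w^{d-1}H^*=1+\theta\sum_{i=0}^{d-2}\mu^iw^{d-1-i}+\theta\mu^{d-1}H^* .$$

As $\operatorname{Re}H>0$, the real part exceeds $1-\theta(d-1)>0$. Theorem 2 gives stability and uniqueness. The cost is $(q+1)/(1-\mu^2)=1/(\epsilon\mu)$.

At $K=2$, the closed-loop polynomial tends to $1-w+\theta w^d$ as $\epsilon\to0$. Suppose this limit had a zero with $|w|\le1$. Then $|w-1|\le\theta$, so $|w^d-1|\le d\theta=1/2$. This gives $\operatorname{Re}w=1+\theta\operatorname{Re}w^d>1$, a contradiction. The limit is therefore invertible in $\mathcal W_+$, and the cost of $K=2$ stays bounded. $\blacksquare$

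### C.2 Proof of Theorem 4

Use the fitted filter $H_m$, with $H_\infty=H$, and let $\Sigma_m$ be its innovation covariance. By (F4), the fitted process has the true values of

$$J,\qquad Y=\mathbb E|y_t|_Q^2,\qquad D=\mathbb E|y_{t+1}-y_t|_Q^2 .$$

Put $F=\Xi^*\Pi\Xi$, so that $J=\operatorname{tr}(\langle F\rangle\Sigma_m)$. At rest, $\Gamma$ equals its mean. At every frequency, therefore,

$$b^\top H_m^*QH_mb\preceq\Gamma=R+b^\top\langle F\rangle b .$$

Since $y_t$ is an available predictor of $y_{t+1}$, we have $\Sigma_m\preceq\operatorname{Cov}(y_{t+1}-y_t)$. It follows that

$$0\le\varphi:=\operatorname{tr}(H_m^*QH_m\Sigma_m)\le M:=J+\mathbb E|b^{-1}(y_{t+1}-y_t)|_R^2 .$$

Now $Y=\langle\varphi\rangle$ and $D=\langle|1-w|^2\varphi\rangle$. Also $|1-e^{i\omega}|\ge2|\omega|/\pi$ for $|\omega|\le\pi$. Among functions with values in $[0,M]$ and mean $Y$, the second moment in $\omega$ is smallest for $M\mathbf 1_{|\omega|\le\pi Y/M}$. Hence

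$$D\ge\frac M{2\pi}\int_{|\omega|\le\pi Y/M}\frac{4\omega^2}{\pi^2}\,\mathrm d\omega=\frac{4Y^3}{3M^2}. \qquad\blacksquare$$

### C.3 Proof of Corollary 1

**Step 1: the sampled plant.** Let $\mathsf F$ be the one-period transition matrix of (10), and let $\mathsf n_t$ be its noise. This noise is nondegenerate, and its components have standard deviations $O(h^{3/2})$ and $O(h^{1/2})$. Eliminating $z$ gives (1), with

$$A=\det(I-w\mathsf F),\qquad B=hw(1-w)+O(h^2),\qquad e_t=(1,0)\,\mathsf n_t-(\mathsf F_{22},-\mathsf F_{12})\,\mathsf n_{t-1}.$$

Here $B$ has degree two. The spectrum $\Phi_e$ has degree one and size $O(h^3)$. It is positive because $\mathsf F_{12}\ne0$ for small $h$.

Consider a rest point with $J\le\bar J$. The input has variance at most $\bar J/r+s_e$. The uncontrolled plant is exponentially stable, so variation of constants bounds the second moments of $v$ and $z$, uniformly in $h$ and $m$. Therefore $\mathbb E(y_{t+1}-y_t)^2=O(h^2)$.

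**Step 2: the observation tends to zero.** In case (a), Theorem 4 gives $\mathbb Ey_t^2=O(h^{2/3})$, uniformly in $m$.

In case (b), $h^{-2}(\Phi_e+s_e|B|^2)$ has degree one and tends to $s_e|1-w|^2$. Hence $C\to1-w$. Write $\hat N=w\nu$, where $\nu(w)=N(\lambda w)/(\lambda w)$, read as $b$ when $\lambda=0$. Then $\nu/h\to1$ uniformly on the closed disc, so $\nu$ is invertible in $\mathcal W_+$ for small $h$.

With $F=\Xi^*\Pi\Xi$, rest means that $\hat N^*F-rKH$ has only negative powers. Multiplying by $w/\nu^*$ gives

$$[F]_{>0}=[rwKH/\nu^*]_{>0}.$$

We also have $F=F^*$, $\Sigma\langle F\rangle=J$, $r\Sigma\|KH\|_2^2\le J$ and $\Sigma=O(h^2)$. Hence

$$\|q\Phi_y\|_2\le\|\Sigma F\|_2\le J+\frac{\sqrt{2rJ\Sigma}}{\min|\nu|}=O(1).$$

By Cauchy-Schwarz, the frequencies $|\omega|\le h^{4/5}$ contribute $O(h^{2/5})$ to $\mathbb Ey_t^2$. By the increment bound, so do the remaining frequencies.

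**Step 3: the price.** Removing the independent exploration noise can only decrease second moments. In the deployed loop, let a bar denote expectation averaged over one sampling period. Steps 1 and 2 give $\overline{v^2}=o(1)$ and $\overline{vz}=o(1)$, uniformly in $m$.

Itô's formula for $z^2$ and $vz$, integrated over a period, gives

$$\gamma\,\overline{z^2}+c\,\overline{vz}=\Theta\gamma c,\qquad \overline{z^2}+\overline{uz}=\gamma\,\overline{vz}+c\,\overline{v^2}.$$

Thus $\overline{z^2}=\Theta c+o(1)$ and $\overline{uz}=-\Theta c+o(1)$. By Cauchy-Schwarz, $\overline{u^2}\ge\Theta c-o(1)$. For small $h$, the deployed cost exceeds $r\Theta c-\alpha$. $\blacksquare$

## Appendix D. Quoted results and assumptions ledger

**(F1)** A function analytic near the range of a scalar series with summable coefficients gives another such series (Wiener-Lévy). A square element of $\mathcal W_+$ is invertible there exactly when its determinant has no zero in the closed disc. A positive definite $\Phi=\Phi^*\in\mathcal W$ factors uniquely as $C\Sigma C^*$, with $C^{\pm1}\in\mathcal W_+$, $C(0)=I$ and $\Sigma\succ0$ (Gohberg and Krein, 1958).

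**(F2)** Consider a rest point of a $C^2$ vector field on a Banach space. It attracts nearby solutions exponentially if the spectrum of the linearization lies in the open left half-plane. It is Lyapunov unstable if that spectrum meets the open right half-plane (Daleckii and Krein, 1974, Chapter VII; Henry, 1981, §5.1).

**(F3)** Let $a$ be a scalar series with summable complex coefficients, and let $\mathcal K$ be compact on $\ell^1$. If $T(a)+\mathcal K$ is invertible, its leading $m\times m$ sections are invertible for large $m$, with uniformly bounded inverses (Baxter, 1963; Gohberg and Feldman, 1974, Chapters II and III).

**(F4)** For a stationary process with positive definite spectrum, the order-$m$ Yule-Walker autoregression is stable and reproduces the covariances at lags $0,\dots,m$ (Whittle, 1963).

| Statement | Plant | Memory | Lookahead | Gradient |
|---|---|---|---|---|
| Theorem 1 | any | unlimited | any summable weights | plain or natural |
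| Theorem 2 | one input; scalar with $b\ne0$ for (b) | unlimited | one step | natural |
| Theorem 3 | scalar, $b\ne0$ | long finite stack | one step | natural |
| Proposition 2 | explicit family | unlimited, for stability | any fixed $k$ | natural |
| Theorem 4 | $b$ invertible | any | one step | plain or natural |
| Corollary 1 | (10), small $h$ | any; unlimited for $\lambda>0$ | fixed $\lambda<1$ | plain or natural |
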